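# Calibration for Changing Environments using Coin Betting: Below Exponent 2/3 on Every Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta algorithms turn a low-regret learner into one that has low regret on every time interval. They do not apply to calibration error, which is not a sum of per-round losses. The known ways of beating the classical $T^{2/3}$ calibration rate add a second difficulty: they create errors in order to cancel them later, and an interval may contain only one of the two steps. This paper shows that the exponent $2/3$ can nevertheless be beaten on all intervals at once. We construct a forecaster whose $\ell_1$ calibration error on every $I\subseteq[T]$ is at most $|I|^{\gamma}\,\mathrm{polylog}(T)$, for a constant $\gamma<2/3$, with high probability against an adaptive adversary. The construction is a black-box reduction. If the minimax exponent for the whole horizon is $2/3-\epsilon$, then $\gamma\le 2/3-\epsilon/4$. It combines sleeping coin bettors with a new scheme that limits the speed at which errors are cancelled.

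## 1 Introduction

A weather forecaster can be calibrated over a year while overstating the chance of rain all spring and understating it all autumn. Someone who relies on the forecasts for one season gains nothing from this cancellation. In a changing environment, forecasts should be reliable over any period in which they are used.

We consider the following protocol.

> At each time $t=1,\ldots,T$:
> - The forecaster picks a distribution on $[0,1]$.
> - The environment, knowing this distribution and the past, picks $y_t\in[0,1]$.
> - The forecast $q_t$ is drawn from the distribution, and $y_t$ is revealed.

The *calibration error* on an interval $I=[I_1..I_2]\subseteq[T]$ is
$$\mathrm{Cal}(I):=\sum_{q\in[0,1]}\Big|\sum_{t\in I:\,q_t=q}(y_t-q)\Big| .$$
Let $R(T)$ be the minimax expected value of $\mathrm{Cal}([T])$ for binary outcomes. Define the *static exponent*
$$E:=\limsup_{T\to\infty}\frac{\log R(T)}{\log T}.$$

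The classical bound is $E\le 2/3$ [6]. Qiao and Valiant [14] proved $E>1/2$, and Dagan et al. [2] proved $0.54389\le E<2/3$. Explicit upper bounds followed [3, 1], including $E\le 0.65914$ [1]. Two recent preprints [16, 17] show that oblivious and adaptive adversaries have the same exponent, and [16] attains it with an anytime forecaster. These results concern intervals that start at time 1. So do the bounds of [8, 12], which improve when the environment changes little.

For regret, all intervals can be handled at almost no cost. Daniely et al. [4] and Jun et al. [9] run copies of a black-box learner on intervals of doubling lengths and combine their decisions. The coin-betting meta algorithm of [9] adds only $O(\sqrt{|I|\log I_2})$ to the regret on $I$. It is natural to ask how much of the static calibration guarantee survives on all intervals.

Averaging calibrated forecasters does not answer this question, because averaging creates new forecast values. If the forecasts in $I$ are distinct and lie in $[1/4,3/4]$, then $\mathrm{Cal}(I)\ge|I|/4$ for all binary outcomes.

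The closest earlier work fixes a finite set of bins and controls the bias of each bin on intervals [11, 7, 10]. With a grid of $m$ forecasts, this approach gives a bound of order $|I|/m+\sqrt{m|I|}$. That bound is never below order $|I|^{2/3}$, and it reaches this order only when $|I|\approx m^3$. Table 1 compares the guarantees.

| Forecaster | Bound on $\mathrm{Cal}(I)$ |
|---|---|
| Fixed grid with an adaptive-regret algorithm | $\lvert I\rvert/m+\sqrt{m\lvert I\rvert}$ |
| Anytime forecaster [16], subtracting two prefixes | $I_2^{E+o(1)}$ |
| This paper | $\lvert I\rvert^{\gamma}$, with $\gamma<2/3$ |

*Table 1: Calibration error on $I=[I_1..I_2]$, omitting logarithmic factors.*

Throughout, $\widetilde O$ hides factors polynomial in $\log(T/\delta)$, and $\delta\in(0,1/2]$.

**Theorem 1.** *(Calibration on every interval) Define $z>1$ and $\gamma$ by*
$$z(z-1)=\frac{E}{1-E},\qquad \gamma=\frac{z}{1+z}.$$
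*For every $T\ge4$ there is a forecaster such that, against every environment, with probability at least $1-\delta$,*
$$\mathrm{Cal}(I)=\widetilde O\big(|I|^{\gamma}\big)\quad\text{simultaneously for all intervals } I\subseteq[T].$$
*Moreover, $\gamma\le\frac23-\frac14\left(\frac23-E\right)<\frac23$.*

For example, $E\le0.65914$ gives $\gamma<0.6642$, and every better bound on $E$ improves this number. To our knowledge, no exponent below $2/3$ was previously known to hold on all intervals. The horizon need not be known in advance (Section 6.2). We do not determine whether the exponent $E$ itself is attainable on all intervals.

Section 2 describes the black box, which is a strategy for the sign preservation game of [14, 2]. Section 3 uses coin betting to produce a substitute for the conditional mean of $y_t$. Section 4 contains the main construction. The idea of choosing the sign of an error so that it can later be cancelled is due to Dagan et al. [2]. Our contribution is a way to do this while keeping both creation and cancellation small on every interval.

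## 2 Meta Algorithms for Calibration

**Labelers.** A labeler is a deterministic online rule that receives requests $c\in\{0,\ldots,m-1\}$ and answers each with a sign. After the answer $+$ to request $c$, the pair $(c,+)$ is *standing* until some request $c'<c$ arrives. After the answer $-$, the pair $(c,-)$ is standing until some request $c'>c$ arrives.

An *$(m,s,A)$-labeler* never has more than $A$ distinct standing pairs on any sequence of at most $s$ requests. Good static calibration implies the existence of good labelers. We derive the following lemma from a theorem of [2] in Section 6.1.

**Lemma 2.** *For all integers $m,s\ge2$, there is an $(m,s,2m^{2E-1}s^{E})$-labeler.*

**Error Decomposition.** Let $J:=\lceil\log_2T\rceil$, $M:=2^J$ and $P:=\{0,1/M,\ldots,1\}$. An *account* $a$ is a name with a fixed real value $v(a)$. Different accounts may have the same value. A *router* is a deterministic rule that, given the history and a point $p\in P$, selects an account $a_t(p)$ from a finite set $\mathcal A$.

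Our forecaster draws $p_t\in P$, uses the account $a_t:=a_t(p_t)$, and announces $v(a_t)$ clipped to $[0,1]$. If $v(a)\notin[0,1]$, all terms $y_t-v(a)$ have the same sign, and clipping shrinks each of them. The triangle inequality therefore gives
$$\mathrm{Cal}(I)\le\sum_{a\in\mathcal A}|B_a(I)|,\qquad B_a(I):=\sum_{t\in I:\,a_t=a}\big(y_t-v(a)\big).\tag{1}$$
Each summand of $B_a(I)$ splits as $(y_t-p_t)+(p_t-v(a))$. The next section controls the first part for an arbitrary router.

## 3 Coin Betting Meets Forecasting

Following the sleeping coin-betting approach of [9, 13], we give each account its own bettors, who sleep unless that account is used. The randomization at a sign change goes back to Foster [5]. This step replaces the minimax argument of [2], which Zhang [15] has already removed in the static setting.

**Algorithm 1: Drawing $p_t$.** Initialize $W_{a,\eta}=1$ for all $a\in\mathcal A$ and $\eta\in\{\pm2^{-1},\ldots,\pm2^{-J}\}$. At time $t$:

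1. Define $g(p):=\sum_\eta\eta\,W_{a_t(p),\eta}$. Evaluating $g$ does not change the router's state.
2. If $g(0)\le0$, set $p_t=0$. Otherwise, if $g(1)\ge0$, set $p_t=1$. Otherwise, find adjacent points $p<p'$ of $P$ with $g(p)>0\ge g(p')$ by bisection, and draw $p_t\in\{p,p'\}$ so that $\mathbb E\,g(p_t)=0$.
3. Use account $a_t$. After seeing $y_t$, set $W_{a_t,\eta}\leftarrow W_{a_t,\eta}\big(1+\eta(y_t-p_t)\big)+1$ for every $\eta$.

Let $k_a(I)$ be the number of uses of account $a$ during $I$.

**Lemma 3.** *(Residuals) Let $L:=9\ln\big(2eJ(|\mathcal A|+T)/\delta\big)$. With probability at least $1-\delta$, for all accounts $a$ and intervals $I$,*
$$\Big|\sum_{t\in I:\,a_t=a}(y_t-p_t)\Big|\le\sqrt{L\,k_a(I)}.\tag{2}$$

*Proof.* Let $Z_t$ be the total wealth after round $t$, so that
$$Z_t=Z_{t-1}+g(p_t)(y_t-p_t)+2J.$$
The middle term is nonpositive in the first two cases of Step 2. In the third case, its conditional expectation is
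$$\mathbb E\big[g(p_t)(p'-p_t)\big]\le g(p)/M\le Z_{t-1}/T.$$
Thus $(1+1/T)^{T-t}\big(Z_t+2J(T-t)\big)$ is a nonnegative supermartingale that starts below $2eJ(|\mathcal A|+T)$. Put $\lambda:=L/9$. By Ville's inequality, with probability at least $1-\delta$ no wealth ever exceeds $e^\lambda$.

Fix $a$ and $I$. Let $S$ be the sum in (2), and let $k=k_a(I)$. Every wealth is at least 1 at the start of $I$, and $\ln(1+w)\ge w-w^2$ for $|w|\le1/2$. Hence $\eta S-\eta^2k\le\lambda$ for every $\eta$ in the grid.

If $k>4\lambda$, choose $\eta$ with the sign of $S$ and $\sqrt{\lambda/k}\le|\eta|\le2\sqrt{\lambda/k}$. This gives $|S|\le3\sqrt{\lambda k}$. If $k\le4\lambda$, then $|S|\le k\le2\sqrt{\lambda k}$. ∎

## 4 Coping with a Changing Environment by Slow Withdrawals

We now construct the router. It *deposits* bias in an account by forecasting slightly to one side of $p_t$. It *withdraws* that bias when a later point falls on the other side. A labeler chooses the sides, so that few recent deposits remain outstanding.

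Withdrawals need a speed limit, since cancelling an old error is itself an error on an interval that begins after the deposit. A round that would exceed the limit is forwarded to another copy of the structure. We will see that each copy forwards at most half of its rounds, so logarithmically many copies suffice.

**Assumption 1.** There are constants $z\in(1,2]$ and $C$ such that, for every power of two $m\ge4$, we have an $(m,s_m,A_m)$-labeler with $1\le A_m\le s_m$ and
$$A_m\le C\,m^{z-2/z},\qquad s_m/A_m\ge C^{-1}m^{(2+z-z^2)/z^2}.$$

Set $\gamma:=z/(1+z)>1/2$. Let the *capacity* $\beta_m$ be the least power of two that is at least $\max\{8,m^{2/z}\}$. We omit the subscript $m$ when it is clear. Then $\beta\ge m$ and
$$\beta A=O(m^z),\qquad \beta m=O\big((sm/A)^z\big),\qquad m^2\le\beta^z.\tag{3}$$
These conditions will control recent bias, old bias and noise, respectively. Each is used through the inequality
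$$\min\{n/Q,\;Q^z\}\le(n/Q)^\gamma(Q^z)^{1-\gamma}=n^\gamma\qquad(Q>0).\tag{4}$$

**Levels and Pools.** There is one *level* for each $m=4,8,\ldots,M$. Level $m$ divides $[0,1]$ into cells $[c/m,(c+1)/m)$, with the last cell closed. For each residue modulo 3, it has a chain of *pools* serving the cells with that residue.

Every round starts at level 4. A round arriving at a level enters the first pool of the chain serving its cell. A pool either uses one of its own accounts, *forwards* the round to the next pool in the chain, or *promotes* it to level $2m$. A round promoted from level $M$ uses a *final account*. There is one final account of value $p$ for each $p\in P$.

For each of its cells $c$, a pool has two accounts, with values
$$v(c,+)=\frac{c-1}{m},\qquad v(c,-)=\frac{c+2}{m}.$$
The accounts $(c',+)$ with $c'>c$ and $(c',-)$ with $c'<c$ are *opposed* to $c$.

**Ledgers.** Each account in a pool has a *new ledger* $x$, an *old ledger* $u$ and a *remainder* $\rho$, all initially zero. Its *height* is $h:=x+u$. When an account of value $v$ is used at the point $p$, we book the amount
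$$b:=p-v+\frac{\operatorname{sgn}(\rho)}{2m},\qquad\text{where }\operatorname{sgn}(0):=1.$$
After seeing $y$, we add $y-v-b$ to $\rho$. The last term of $b$ gradually moves noise from the remainder into the ledgers, where it can be withdrawn.

Let $p$ lie in cell $c$. An account of sign $\sigma$ is used in one of two ways.

- A *deposit* uses an account of cell $c$. Here $\frac1{2m}\le\sigma b\le\frac5{2m}<1$, and we add $|b|$ to $x$.
- A *withdrawal* uses an account opposed to $c$. The two cell indices differ by at least 3, so $\sigma(p-v)\le-1/m$. Hence $\sigma b<0$ and $|p-v|/2\le|b|\le2$. We subtract $|b|$ from one of the two ledgers.

In both cases $\sigma h$ changes by $b$. The only other operation moves mass from $x$ to $u$, which preserves $h$. Writing $\Delta$ for the change over $I$, we obtain
$$B_a(I)=\sigma\,\Delta h(a)+\Delta\rho(a).\tag{5}$$

**Desks.** A pool has a *desk* $(H,\sigma)$ for every sign $\sigma$ and every power of two $H$ with $8\le H<\beta$. Each desk runs its own copy of the labeler. If it is consulted about the same cell as last time, it repeats its last answer. Otherwise, it passes the cell to its labeler as a new request.

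A labeler *owns* an account if its answer determined the most recent deposit there. When a new request arrives and the current labeler has already served $s$ requests, the desk first *retires* it. For every account it owns with $x>2$, all of $x$ is moved to $u$. A fresh labeler then serves the request.

**Speed Limits.** Each pool keeps two debts $D_x,D_u$, initially zero. With $\kappa:=\log_2\beta=O(\log T)$, their repayment rates are
$$r_x:=\frac{10}{m},\qquad r_u:=\frac{240\,\kappa A}{sm}.$$

**Algorithm 2: A pool receives a point $p$ in cell $c$.**

1. *Withdraw or forward.* Look for an account $a$ opposed to $c$ and a ledger $\ell\in\{x,u\}$ with $\ell(a)>2$, breaking ties by a fixed rule. If there is one, do the following and stop.
   - If $D_\ell\ge r_\ell$, subtract $r_\ell$ from $D_\ell$ and forward the round.
   - Otherwise, use $a$, subtract $|b|$ from $\ell(a)$, and add $|b|$ to $D_\ell$.
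2. *Promote.* Let $\sigma$ maximize $h(c,\sigma)$, preferring $+$ in a tie, and let $h^*$ be the maximum. If $h^*\ge\beta$, promote the round and stop.
3. *Deposit.* If $h^*<8$, let $\tau=+$. Otherwise, let $H$ be the power of two with $H\le h^*<2H$, and let $\tau$ be the answer of desk $(H,\sigma)$ about $c$. Deposit in $(c,\tau)$.

Ledgers and debts remain nonnegative, and heights never exceed $\beta+1$.

Fix a pool and an interval $I$ of length $n$. Let $G(I)$ be the sum of $|b|$ over the pool's deposits and withdrawals in $I$. Let $X(I)$ be the mass it moves from new to old ledgers in $I$. Lemmas 4–7 hold for every sequence of points and outcomes.

**Lemma 4.** *(New ledgers are sparse) A labeler at desk $(H,\sigma)$ owns at most $A$ accounts with $x>2$, and each has $x\le3H$. At all times, $\sum_a x(a)\le24\beta A$.*

*Proof.* Suppose the labeler owns $(c,+)$ and $x(c,+)>2$. This ledger has not increased since its last deposit, so it has exceeded 2 ever since. Every later round in a cell $c'<c$ therefore stopped in Step 1 and produced no request. The deposit followed the labeler's latest answer at the time, so $(c,+)$ is still standing. The sign $-$ is symmetric. This proves the count.

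Just after that deposit the height was at most $2H+1\le3H$, which bounds $x$.

Every account not counted in this way by a current labeler has $x\le9$. Indeed, either it has $x\le2$, or its last deposit was made with $h^*<8$. The values of $H$ sum to less than $\beta$, so
$$\sum_ax(a)\le18m+6\beta A\le24\beta A.\qquad∎$$

The next lemma shows that a desk cannot receive many requests unless much mass is booked.

**Lemma 5.** *(Cells change slowly) During $I$, desk $(H,\sigma)$ makes at most $1+2G(I)/H$ requests, and the promoted rounds lie in at most $2+4G(I)/\beta$ cells. Moreover,*
$$X(I)\le6\beta A+\frac{12\kappa A}{s}\,G(I).\tag{6}$$
*If $I$ starts at time 1, the term $6\beta A$ can be omitted.*

*Proof.* Suppose rounds $t<t'$ reach Step 2 in different cells $c,c'$, with the same $\sigma$, and with $h^*\ge H\ge8$ in both. If $\sigma=+$, consider the account $(\max\{c,c'\},+)$. At the start of one of the two rounds its height is at least $H$. At the start of the other it is opposed to the current cell, so its height is at most 4, because Step 1 found nothing. If $\sigma=-$, use $(\min\{c,c'\},-)$ instead. In either case,
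$$G([t..t'-1])\ge H-4\ge H/2.$$
Apply this to consecutive requests of a desk to get the first claim. Apply it with $H=\beta$ to the promoted rounds of each sign to get the second.

A desk retires a labeler at its requests numbered $s+1,2s+1,\ldots$. It therefore retires at most $1+2G(I)/(Hs)$ labelers during $I$, and at most $2G(I)/(Hs)$ if $I$ starts at time 1. Each retirement moves at most $3HA$ by Lemma 4. Summing over the at most $2\kappa$ desks proves (6). ∎

**Lemma 6.** *(The speed limits are affordable)*

*(a) Only the first $J+1$ pools of a chain are ever reached.*

*(b) Apart from the last one, the withdrawals from ledgers of type $\ell$ during $I$ total at most $r_\ell n$. In particular, $G(I)\le4+\widetilde O(n/m)$.*

*Proof.* (a) Suppose a pool has made $N$ deposits by time $t$. They total at most $5N/(2m)$. Withdrawals cannot exceed deposits, so $G([t])\le5N/m$.

At most $5N/(2m)=r_xN/4$ has been withdrawn from new ledgers. By Lemma 5, the amount withdrawn from old ledgers is at most
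$$X([t])\le\frac{60\kappa AN}{sm}=\frac{r_uN}{4}.$$
Each forwarded round repays $r_\ell$ of a debt that stays nonnegative. Thus at most $N/4+N/4$ rounds have been forwarded, which is at most half the number received. Pool $J+2$ receives at most $T/2^{J+1}<1$ rounds.

(b) Just before the last withdrawal of type $\ell$ in $I$, we have $D_\ell<r_\ell$. The debt was nonnegative at the start of $I$, and at most $r_\ell(n-1)$ has been repaid since. So the earlier withdrawals total less than $r_\ell n$. Adding the two last withdrawals and the deposits gives
$$G(I)\le4+\Big(r_x+r_u+\frac5{2m}\Big)n.$$
Finally, $r_u=\widetilde O(1/m)$ because $A\le s$. ∎

Part (a) shows that there are $O(\log^2T)$ pools and $O(T\log T)$ accounts in all. It also covers the trial evaluations in Algorithm 1, since it holds for every input sequence. Thus Lemma 3 applies with $L=O(\log(T/\delta))$.

Let $V$ be the number of cells in which our pool receives a round during $I$. If $m>4$, all these rounds were promoted by the $O(\log T)$ pools of level $m/2$. Each cell of that level splits in two, and $\beta_{m/2}\ge\beta_m/8$. Lemmas 5 and 6 give
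$$V\le\min\Big\{m,\ \widetilde O\Big(1+\frac n{\beta m}\Big)\Big\}.\tag{7}$$
For $m=4$ this is trivial.

We now bound the two terms of (5).

**Lemma 7.** *(Booked error) For every pool, $U:=\sum_a|\Delta h(a)|=\widetilde O(n^\gamma)$.*

*Proof.* There are three bounds on $U$.

- By Lemma 6, $U\le G(I)=\widetilde O(1+n/m)$.
- Heights lie in $[0,\beta+1]$, so $U=O(\beta m)$.
- Treating the two ledgers separately and using Lemmas 4–6,
$$U\le\sum_a|\Delta x(a)|+\sum_a|\Delta u(a)|\le48\beta A+X(I)+r_un+2=\widetilde O\Big(\beta A+\frac{nA}{sm}\Big).$$

Together they give
$$U=\widetilde O\Big(1+\min\Big\{\frac nm,\ \beta A\Big\}+\min\Big\{\frac{nA}{sm},\ \beta m\Big\}\Big).$$
Apply (3) and (4), with $Q=m$ in the first minimum and $Q=sm/A$ in the second. ∎

**Lemma 8.** *(Unbooked error) On the event (2), every pool satisfies $\sum_a|\Delta\rho(a)|=\widetilde O(n^\gamma)$.*

*Proof.* We first consider a single account. Each use changes its remainder by
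$$(y_t-p_t)-\frac{\operatorname{sgn}(\rho)}{2m},$$
which has magnitude at most 2. Suppose $\rho>0$ at some time. Take the maximal final block of $k\ge0$ uses before each of which $\rho\ge0$. At the start of this block $\rho\le2$, so (2) gives
$$\rho\le2+\sqrt{Lk}-\frac{k}{2m}\le2+\frac{mL}2\le mL.$$
The negative case is symmetric. Hence $|\rho|\le mL$ at all times.

Write $k_a=k_a(I)$. By (2) we also have $|\Delta\rho(a)|\le\sqrt{Lk_a}+k_a/(2m)$. Considering $k_a\le4m^2L$ and $k_a>4m^2L$ separately, we obtain
$$|\Delta\rho(a)|\le2\min\big\{mL,\ \sqrt{Lk_a}\big\}.\tag{8}$$

The $2V$ accounts in cells that the pool visits during $I$ therefore contribute
$$\widetilde O\big(V\min\{m,\sqrt n\}\big).\tag{9}$$

Any other account $a$ is used in $I$ only for withdrawals. Let $j_a\ge3$ be the distance from its cell index to the nearest visited cell index. (If $V=0$, there is nothing to prove.) Each withdrawal from $a$ has
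$$|b|\ge\frac{j_a-2}{2m}\ge\frac{j_a}{6m}.$$
At most $4V$ accounts share a given value of $j_a$, so $\sum_a1/j_a\le4V(1+\ln m)$.

Remove the last withdrawal of each ledger type from the counts $k_a$. This changes $\sum_a\sqrt{k_a}$ by at most 2. The remaining withdrawals from these accounts total $\widetilde O(n/m)$ by Lemma 6. They also total at most $U$, because the heights of these accounts never increase during $I$. Hence $\sum_ak_aj_a=\widetilde O(\min\{n,mU\})$. By (8) and the Cauchy–Schwarz inequality, these accounts contribute at most
$$2\sqrt L\,\bigg(2+\sqrt{\sum_ak_aj_a\cdot\sum_a\frac1{j_a}}\bigg)=\widetilde O\Big(1+\sqrt{V\min\{n,mU\}}\Big).\tag{10}$$

If $n\le\beta m$, then $V=\widetilde O(1)$ by (7). Both (9) and (10) are then $\widetilde O(\sqrt n)$, which suffices since $\gamma>1/2$.

If $n>\beta m$, then (7), (3) and (4) with $Q=\beta$ give
$$mV=\widetilde O\big(\min\{m^2,\ n/\beta\}\big)=\widetilde O(n^\gamma).$$
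This bounds (9). By Lemma 7, (10) is $\widetilde O(1+\sqrt{mV\cdot U})=\widetilde O(n^\gamma)$ as well. ∎

**Theorem 9.** *(Interval error of the meta algorithm) Under Assumption 1, run Algorithm 1 with the router above. With probability at least $1-\delta$, every interval $I\subseteq[T]$ satisfies*
$$\mathrm{Cal}(I)=\widetilde O\big(|I|^{z/(1+z)}\big).$$

*Proof.* Work on the event (2), and fix $I$ of length $n$. By (5) and Lemmas 7 and 8, each of the $O(\log^2T)$ pools contributes $\widetilde O(n^\gamma)$ to (1).

It remains to treat the final accounts. Since $n\le M$, Lemmas 5 and 6 show that the rounds promoted from level $M$ during $I$ lie in $\widetilde O(1)$ cells. Each such cell contains at most two points of $P$, so $\widetilde O(1)$ final accounts are used. A final account has $v(a)=p_t$ at every use, so it contributes at most $\sqrt{Ln}$ by (2). ∎

*Proof of Theorem 1.* Since $1/2<E<2/3$, the number $z$ lies between $(1+\sqrt5)/2$ and 2. Put
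$$\omega:=z-\frac2z>0,\qquad \xi:=\omega+\frac{2+z-z^2}{z^2}>0.$$
Direct calculation gives
$$1+\omega=\frac{(z+2)(z-1)}{z},\qquad2+\xi=\frac{(z+2)(z^2-z+1)}{z^2}.$$
Their ratio is $z(z-1)/(z^2-z+1)=E$, so $2E-1+E\xi=\omega$.

Take $s_m=\lceil m^\xi\rceil$ and $A_m=\min\{s_m,\,2m^{2E-1}s_m^E\}$. Lemma 2 supplies the labeler, since $s_m$ requests create at most $s_m$ standing pairs. We have $A_m\le4m^\omega$ and $s_m/A_m\ge m^{\xi-\omega}/4$. Thus Assumption 1 holds with $C=4$, and Theorem 9 applies.

Finally,
$$\frac{2/3-\gamma}{2/3-E}=\frac{z^2-z+1}{(1+z)^2}=\frac14+\frac{3(z-1)^2}{4(1+z)^2}\ge\frac14.\qquad∎$$

**Discussion.** Apart from evaluating the labelers, the forecaster uses a number of arithmetic operations polynomial in $T$. We make no efficiency claim for the optimal labelers of Lemma 2. However, any family of $(m,m,O(m^{1-\epsilon}))$-labelers with $\epsilon>0$ satisfies Assumption 1 for $z$ sufficiently close to 2. The explicit recursive strategy of [2] therefore already gives an exponent below $2/3$ on every interval.

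## 5 Future Work

Let $E_{\mathrm{int}}$ be the infimum of the exponents attainable on all intervals, up to polylogarithmic factors. Theorem 1 gives
$$E\le E_{\mathrm{int}}\le\gamma<2/3.$$
Strong adaptivity in the strict sense of [4, 9] would require $E_{\mathrm{int}}=E$, and this remains open. One source of loss is that each level runs its labelers at a single time scale. A labeler with good guarantees on all windows of requests might narrow the gap. It would also be interesting to find a lower bound that uses several interval lengths at once and exceeds the static exponent.

## 6 Appendix

### 6.1 Labelers from the Static Exponent

In *sign preservation with reuse* [2], a board has $m$ initially empty cells. In each of at most $s$ rounds, a pointer either stops the game or selects an empty cell. Its opponent may erase any minus signs to the left of that cell and any plus signs to its right, and must then write a sign in the cell. The pointer maximizes the final number of signs, and the opponent minimizes it. Denote the value by $\mathrm{opt}(m,s)$. Both players have deterministic optimal strategies, and $\mathrm{opt}$ is nondecreasing in each argument.

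We use the following published result.

**Theorem 10** ([2, Theorem 1.2, second part]). *If $\mathrm{opt}(n,n^\alpha)=\Omega(n^\theta)$ for constants $\alpha,\theta>0$ and all $n$, then an adversary can force calibration error $\widetilde\Omega\big(T^{(1+\theta)/(2+\alpha)}\big)$.*

*Proof of Lemma 2.* We first show that the least $A$ for which an $(m,s,A)$-labeler exists is $\mathrm{opt}(m,s)$.

A labeler can play the game by erasing everything permitted. The board then consists of its standing pairs, so $\mathrm{opt}(m,s)\le A$.

Conversely, simulate an optimal opponent. Answer a request at an empty cell by playing a round. Answer a request at an occupied cell with the sign already there, without playing a round. Every standing pair remains on the board. Since the pointer may stop at any time, the board never holds more than $\mathrm{opt}(m,s)$ signs.

Next we adapt the product construction of [14] to show that
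$$\mathrm{opt}(mm',ss')\ge\tfrac12\,\mathrm{opt}(m,s)\,\mathrm{opt}(m',s').\tag{11}$$
Fix any labeler on $mm'$ cells, and divide the cells into $m$ consecutive blocks of size $m'$. Run an optimal pointer for an outer $(m,s)$ game on the blocks. When it selects a block, run an optimal pointer for a fresh $(m',s')$ game inside that block. In both simulated games, erase everything permitted.

A visit to a block creates at least $\mathrm{opt}(m',s')$ pairs that are standing when the visit ends. At least half have the same sign, and we write that sign in the outer game. While an outer $+$ remains, all later visits are to blocks strictly to its right. Its inner $+$ pairs therefore remain standing. The sign $-$ is symmetric. This proves (11).

Now fix $m,s\ge2$, and write $s=m^\alpha$ and $\mathrm{opt}(m,s)=2m^\theta$. We must show that $\theta\le E(2+\alpha)-1$. The right side is positive because $E>1/2$, so we may assume $\theta>0$.

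By (11), $\mathrm{opt}(m^k,s^k)\ge m^{k\theta}$ for all $k\ge0$. Given $n$, choose $k$ with $m^k\le n<m^{k+1}$. Monotonicity gives $\mathrm{opt}(n,\lfloor n^\alpha\rfloor)\ge(n/m)^\theta$. Theorem 10 then implies $(1+\theta)/(2+\alpha)\le E$, as required. ∎

### 6.2 Unknown Horizon and Shifting Environments

**Corollary 11.** *There is a forecaster that does not know the horizon and, with probability at least $1-\delta$, satisfies*
$$\mathrm{Cal}(I)\le|I|^\gamma\,\mathrm{polylog}(I_2/\delta)$$
*for every finite interval $I$. On the same event, for every $T$ and every partition of $[T]$ into intervals $I^{(1)},\ldots,I^{(k)}$,*
$$\sum_{i=1}^k\mathrm{Cal}(I^{(i)})=\widetilde O\big(k^{1-\gamma}T^\gamma\big).$$

*Proof.* For $j\ge0$, run a fresh forecaster from Theorem 1 on the epoch $[2^j..2^{j+1}-1]$, with horizon $\max\{4,2^j\}$ and failure probability $\delta/(j+2)^2$. These probabilities sum to less than $\delta$.

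Calibration error is subadditive over disjoint intervals. Any $I$ consists of at most two partial epochs and some complete epochs, whose lengths are distinct powers of two not exceeding $|I|$. The $\gamma$-th powers of all these lengths sum to $O(|I|^\gamma)$, which proves the first claim. The second follows from the concavity bound $\sum_i|I^{(i)}|^\gamma\le k^{1-\gamma}T^\gamma$. ∎
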